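# LOWER CLASSES FOR THE BAHADUR-KIEFER REMAINDER OF THE LEAST ABSOLUTE DEVIATION REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the remainder $R_n$ in the linear representation of the standardized least absolute deviation estimator can be for infinitely many sample sizes. The answer changes when the number $p$ of regressors exceeds four. Suppose that the errors are i.i.d. and regular at their median, that the leverages are $O(1/n)$, and that the design satisfies a local full rank condition. Then, almost surely, $\liminf n^{1/2}|R_n|=0$ if $p\le4$, while $n^{1/2}|R_n|\to\infty$ if $p\ge5$. With ties broken lexicographically, we find exact series tests for every $p\ge3$, for periodic integer designs when $p=2$, and for the sample median.

*Key words and phrases:* Least absolute deviation, Bahadur-Kiefer representation, lower classes, recurrence, rate of escape.

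## 1. Introduction

Suppose that responses are observed one at a time from the linear model

$$Y_j=x_j'\beta+U_j,\qquad j\ge1. \tag{1.1}$$

The $x_j$ are nonrandom vectors in $\mathbb R^p$, and the $U_j$ are i.i.d., with median zero and a density $f$ near zero. The least absolute deviation (LAD) estimator $\hat\beta_n$ minimizes $\sum_{j\le n}|Y_j-x_j'b|$. We shall examine it on scales finer than the spacing of the observations, where ties matter, and we always take the lexicographically smallest minimizer. Let $V_n$ be the positive square root of $\sum_{j\le n}x_jx_j'$, and put

$$R_n=2f(0)V_n(\hat\beta_n-\beta)-\sum_{j=1}^n\operatorname{sign}(U_j)V_n^{-1}x_j. \tag{1.2}$$

The large values of $R_n$ are well understood. For the sample median, the theory is due to Bahadur (1966) and Kiefer (1967). Upper bounds in regression were given by Koenker and Portnoy (1987), Babu (1989) and He and Shao (1996), and exact laws by Arcones (1996, 1998). For regular designs, $n^{1/4}R_n$ has a nondegenerate limit distribution, and

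$$\limsup_{n\to\infty}n^{1/4}(\log\log n)^{-3/4}|R_n|$$

is a.s. a finite positive constant. Further second order results are in Knight (1997), Portnoy (2012) and Franguridi *et al.* (2020).

Here we ask about the small values: *how accurate is the linear representation for infinitely many $n$?* The rates just quoted are the same in every dimension, but the answer to this question is not. Under conditions (A.1)–(A.3) below, if $p\ge2$, or if $p=1$ and $x_j\equiv1$, then almost surely

$$\liminf_{n\to\infty}\frac{\log|R_n|}{\log n}=\begin{cases}-\dfrac14-\dfrac1p,&p\le4,\\[6pt]-\dfrac14,&p\ge5.\end{cases} \tag{1.3}$$

The successive exponents are $-5/4,\,-3/4,\,-7/12,\,-1/2,\,-1/4,\,-1/4,\dots$. More precisely, for $p\ge5$ and nonincreasing $\psi_n>0$,

$$\mathrm P\{n^{1/4}|R_n|\le\psi_n\ \text{i.o.}\}=0\text{ or }1\quad\text{according as}\quad\sum_n n^{-1}\psi_n^{p-4}<\infty\text{ or }=\infty. \tag{1.4}$$

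For $p=3$, for $p=4$ and for the sample median, and for nonincreasing $\delta_n>0$,

$$\mathrm P\{n^{1/2}|R_n|\le\delta_n\ \text{i.o.}\}=0\text{ or }1\quad\text{according as}\quad\sum_n n^{-p/4}\delta_n^{p}<\infty\text{ or }=\infty. \tag{1.5}$$

For example, the unscaled Bahadur remainder of the median, usually of order $n^{-3/4}$, is infinitely often smaller in absolute value than $n^{-7/4}(\log n)^{-1}$. It is only finitely often smaller than $n^{-7/4}(\log n)^{-1-\varepsilon}$.

For $p=2$ and a periodic integer design, such as the alternating two-sample design, the correct series is $\sum n^{-1/2}(\log n)^{-1}\delta_n^2$. For other designs with $p=2$, our two criteria differ by this logarithm. For $p=1$ with a nonconstant regressor the gap is larger, although we still obtain $\liminf n^{1/2}|R_n|=0$.

The closest earlier results known to us concern suprema or limiting processes. The ratio theorem of Deheuvels and Mason (1990) determines the lower limit of the supremum of the remainder over all quantile levels. The pointwise remainder is related to iterated Brownian motion (Deheuvels and Mason (1992), Burdzy (1993)). For that process, Khoshnevisan and Lewis (1996) proved a Chung law, and Xiao (1998) studied local times in dimensions at most three. We know of no earlier lower class test for (1.2), even for the median. The test (1.4) has the form of the random walk test of Dvoretzky and Erdős (1951), with $p-4$ in place of $p-2$. The test (1.5) resembles the theorem of Khintchine (1924) on rational approximation.

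The number four can be guessed as follows. In the limit theorem of Arcones (1998), $n^{1/4}R_n$ behaves like a Gaussian field of Hölder index $1/2$, evaluated at $V_n(\hat\beta_n-\beta)$. For $p\ge2$ this argument traces a set of dimension two as $n$ varies, and such a field doubles dimensions. The proofs do not use this picture, since (1.5) involves distances smaller than the contribution of a single observation. They rest on local estimates for sums of independent vectors, the equivariance of the estimator, and the second moment method.

We write $c$ and $C$ for positive constants that may change between occurrences, and $\|\cdot\|_q$ for the $L_q$ norm. Inequalities between symmetric matrices refer to their quadratic forms. Throughout, $\{\delta_n\}$ and $\{\psi_n\}$ are nonincreasing sequences of positive numbers.

## 2. The rate of escape of the LAD remainder

This section gives lower bounds that hold for all large $n$. We use two conditions.

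**(A.1)** Near zero the errors have a density $f$, which is positive and continuous at zero, and $\mathrm P\{U_1\le u\}=\frac12+f(0)u+O(u^2)$ as $u\to0$.

**(A.2)** $V_n$ is nonsingular for large $n$, and $\max_{j\le n}|V_n^{-1}x_j|=O(n^{-1/2})$.

The first is the error condition of Arcones (1998). Under the second, the norming constant $(\sum_{j\le n}|V_n^{-1}x_j|^3)^{-1/2}$ of that paper has order $n^{1/4}$.

**THEOREM 2.1.** *Assume (A.1) and (A.2).*

(i) *If $p\le4$ and $\sum n^{-p/4}\delta_n^p<\infty$, then $n^{1/2}|R_n|/\delta_n\to\infty$ a.s.*

(ii) *If $p\ge5$ and $\sum n^{-1}\psi_n^{p-4}<\infty$, then $n^{1/4}|R_n|/\psi_n\to\infty$ a.s.*

(iii) *If $\{x_j\}$ is a periodic sequence in $\mathbb Z^2$, the conclusion of (i) holds whenever $\sum_{n\ge2}n^{-1/2}(\log n)^{-1}\delta_n^2<\infty$.*

(iv) *If $p\ge4$ and $x_j=(1,j,\dots,j^{p-1})'$, the conclusion of (ii) holds whenever $\sum n^{-1}\psi_n^{p-3}<\infty$.*

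We begin with notation for both sections. Multiplying the errors by $2f(0)$ leaves $R_n$ unchanged, so assume $2f(0)=1$. Fix an integer $K\ge3$. We work in a block $N\le n\le KN$, with $N$ sufficiently large. Constants may depend on $K$, the design and the error law, but not on $N$. Define

$$z_j=N^{1/2}V_N^{-1}x_j,\qquad A_n=N^{-1}\sum_{j\le n}z_jz_j',\qquad t_n=N^{1/2}V_N(\hat\beta_n-\beta),$$

$$\sigma_j=\operatorname{sign}(U_j),\qquad S_n=\sum_{j\le n}z_j\sigma_j,\qquad D_n=A_nt_n-S_n.$$

By (A.2), $V_{n-1}^2\ge(1-C/n)V_n^2$, so $V_{KN}^2\le CV_N^2$. Also $D_n=N^{1/2}V_N^{-1}V_nR_n$. Hence, for some constant $\kappa\ge1$,

$$\max_{j\le KN}|z_j|\le\kappa,\qquad \mathrm{Id}\le A_n\le C\,\mathrm{Id},\qquad |D_n|\asymp N^{1/2}|R_n|. \tag{2.1}$$

For an index set $I$, let $Z_I$ be the matrix with rows $z_i'$, $i\in I$, and let $U_I=(U_i)_{i\in I}$. Put

$$\Delta_j(t)=\sigma_j-\operatorname{sign}(NU_j-z_j't),\qquad H_n(t)=\sum_{j\le n}z_j\Delta_j(t),\qquad \bar H_n=H_n-EH_n.$$

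For $|t|\le4N^{3/5}$, condition (A.1) gives

$$|EH_n(t)-A_nt|\le C|t|^2/N,\qquad E\Delta_j(t)^2\asymp|z_j't|/N. \tag{2.2}$$

If $\eta$ vanishes outside an event of probability $\varepsilon$, then $|E\eta|$ and $|E\sigma_j\eta|$ are at most $(\varepsilon E\eta^2)^{1/2}$. Thus, for small $\varepsilon$ and every real $a$,

$$\tfrac12(a^2+E\eta^2)\le\operatorname{Var}(a\sigma_j+\eta)\le2(a^2+E\eta^2). \tag{2.3}$$

The vector $t_n$ is the first minimizer of the criterion $\sum_{j\le n}|NU_j-z_j't|$, in the order induced by the lexicographic order on the original parameters. We need three of its properties.

**(F1)** There is a set $I$ of $p$ indices, called a *basis* at time $n$, such that $\det Z_I\ne0$ and $NU_I=Z_It_n$. Otherwise the criterion would be affine, hence constant, on a short segment centered at $t_n$.

**(F2)** Almost surely, $|t_n|\le4N^{3/5}$ implies $|H_n(t_n)-S_n|\le p\kappa$. Indeed, the subgradient condition bounds the left side by $\kappa$ times the number of zero residuals. That number is a.s. at most $p$, because the errors have a density near zero (compare Lemma 2.1 of Arcones (1998)).

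**(F3)** If a convex function has first minimizer $t$, and differs from the criterion by a constant near $t$, then $t_n=t$. Indeed, $t$ minimizes the criterion by convexity. An earlier minimizer would produce earlier minimizers arbitrarily close to $t$.

The first lemma combines a concentration inequality of the type of Esseen (1968) with a lower bound. The smoothing method is familiar from local limit theorems, as in Stone (1965).

**LEMMA 2.1.** *Let $\Xi$ be a finite sum of independent vectors in $\mathbb R^d$, each of norm at most $b$, and let $\Sigma$ be its covariance matrix.*

(i) *For every $y$, $\mathrm P\{|\Xi-y|\le1\}\le C(d,b)\det(\mathrm{Id}+\Sigma)^{-1/2}$.*

(ii) *There is $\rho=\rho(d,b)$ with the following property. For each $M$, there are $c,\lambda>0$, depending only on $d,b,M$, such that*

$$\mathrm P\{|\Xi-y|\le\rho\}\ge c(\det\Sigma)^{-1/2}$$

*whenever $\Sigma\ge\lambda\,\mathrm{Id}$ and $|\Sigma^{-1/2}(y-E\Xi)|\le M$.*

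PROOF. Apply $1-\cos x\ge2x^2/\pi^2$, $|x|\le\pi$, to the symmetrized summands. This gives

$$|Ee^{iu'\Xi}|\le e^{-u'\Sigma u/5},\qquad|u|\le1/b.$$

Choose a Schwartz function $h\ge0$ with $h(0)>0$ whose Fourier transform is supported in this ball. Fourier inversion yields $Eh(\Xi-y)\le C\det(\mathrm{Id}+\Sigma)^{-1/2}$. Since $h$ is bounded below near zero, (i) follows by covering.

Next let $g(x)=(\rho^2-|x|^2)h(x)$, with $\rho$ so large that $\int g>0$. Its transform is supported in the same ball, and $g(x)\le C\mathbf 1_{|x|\le\rho}$. We have

$$(\det\Sigma)^{1/2}Eg(\Xi-y)=(2\pi)^{-d}\int\hat g(\Sigma^{-1/2}v)\,Ee^{iv'\Sigma^{-1/2}(\Xi-y)}\,dv.$$

Consider any sequence of sums for which $\lambda_{\min}(\Sigma)\to\infty$ and $\Sigma^{-1/2}(y-E\Xi)\to y_0$. By the central limit theorem and dominated convergence, the right side tends to $(2\pi)^{-d/2}e^{-|y_0|^2/2}\int g>0$. Compactness gives (ii). □

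**LEMMA 2.2.** (i) *If $J\subset\{1,\dots,KN\}$ and $\sum_{j\in J}z_jz_j'\ge a|J|\,\mathrm{Id}$, $a>0$, then $J$ contains $\lfloor a|J|/(2p\kappa^2)\rfloor$ disjoint sets $I$ of size $p$ with $|\det Z_I|\ge(a/2)^{p/2}$.*

(ii) *Let $\gamma_0=1/(2\kappa^2)$. There are a family $\mathcal I$ of at least $cN$ disjoint $p$-subsets of $(\gamma_0N,N]$ with $|\det Z_I|\ge2^{-p}$, and a ball $\Omega\subset\{|u|\le C\}$ of radius $1/(2\kappa)$, such that*

$$1\le z_j'u\le3\qquad\text{for }u\in\Omega,\ j\in I\in\mathcal I. \tag{2.4}$$

PROOF. After removal of at most $a|J|/(2\kappa^2)$ indices, the matrix sum is still at least $(a|J|/2)\mathrm{Id}$. Every proper subspace is therefore at distance at least $(a/2)^{1/2}$ from some remaining $z_j$. Choosing vectors successively proves (i).

Apply (i) to $(\gamma_0N,N]$ with $a=1/2$. For each resulting $I$, the solution of $z_j'u=2$, $j\in I$, has norm at most $C$. A fixed fraction of these solutions lie in one ball of radius $1/(2\kappa)$. Keep the corresponding sets. □

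We call the sets supplied by Lemma 2.2 *frames*. The covariance of $H_n(t)$ may be nearly singular for some $t$, and we control this by the weight

$$w(t)=|\mathcal I|^{-1}\sum_{I\in\mathcal I}\prod_{j\in I}(1+|z_j't|)^{-1/2}.$$

**LEMMA 2.3.** (i) *Let $\mathcal I'\subset\mathcal I$ contain at least a third of the frames, and let $W(t)=N^{-1}\sum_{I\in\mathcal I'}\sum_{j\in I}|z_j't|z_jz_j'$. Then $\det(\mathrm{Id}+W(t))^{-1/2}\le Cw(t)$.*

(ii) *For $h\ge1$, $\int w(t)(1+|t|/h)^{-p}dt\le Ch^{p/2}$. More generally, if $I$ is any set of $p$ indices, $I_0\subset I$ has size $l$, and $b$ is a constant, then*

$$|\det Z_I|\int_{\{|z_i't|\le b,\ i\in I_0\}}w(t)(1+|t|/h)^{-p}\,dt\le Ch^{(p-l)/2}.$$

*Both bounds also hold for sums over $\mathbb Z^p$.*

PROOF. The matrix $\mathrm{Id}+W(t)$ dominates a constant times the average over $I\in\mathcal I'$ of $\sum_{j\in I}(1+|z_j't|)z_jz_j'$. Now (i) follows from the convexity of $\det^{-1/2}$.

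For (ii), fix an affine subspace of dimension $p-l$. By the Cauchy-Binet formula, each frame supplies $p-l$ forms $z_j't$ whose Jacobian on this subspace is at least $c$. Use them as coordinates, and bound the other factors in the product by one. The integral of $w$ over the part of the subspace where $|t|\le h$ is then at most $Ch^{(p-l)/2}$. Summing over dyadic shells gives the same bound for the integral of $w(t)(1+|t|/h)^{-p}$ over the whole subspace. This settles $l=0$.

For $l>0$ we may assume $\det Z_I\ne0$. The region of integration is a union of parallel subspaces of dimension $p-l$. Its cross-section has volume

$$(2b)^l\det(Z_{I_0}Z_{I_0}')^{-1/2}\le C|\det Z_I|^{-1},$$

which proves the second bound. Finally, the integrand varies by a bounded factor on each unit cube, so the bounds for sums follow on enlarging $b$. □

Let $Q_n(\delta)$ be the event that some $s$ with $|s|\le2N^{3/5}$ satisfies

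$$|A_ns-S_n|\le\delta,\qquad|H_n(s)-S_n|\le\delta.$$

By (2.1) and (F2), for $\delta\le N^{1/4}$ and up to a null set,

$$\{|D_n|\le\delta,\ |S_n|\le N^{3/5}\}\subset Q_n(\delta\vee p\kappa). \tag{2.5}$$

The next lemma estimates these events over a whole window of sample sizes, without a logarithmic loss.

**LEMMA 2.4.** *Let $1\le\delta\le N^{1/4}$, $0\le\ell\le\delta^2N^{1/2}$ and $N\le m\le m+\ell\le KN$. Let $\nu$ be the number of cubes of the grid $\delta^2\mathbb Z^p$ visited by $S_n-S_m$, $m\le n\le m+\ell$. Then*

$$\mathrm P\Big\{\bigcup_{n=m}^{m+\ell}Q_n(\delta)\Big\}\le C\delta^pN^{-p/4}\|\nu\|_2.$$

PROOF. Divide the indices into two parts, each containing at least a third of the frames in $\mathcal I$. A superscript $(i)$ restricts a sum to part $i$. For $|t|\le3N^{3/5}$, put $\theta=1+N^{-1/2}|t|$ and

$$\Lambda_i=1+N^{-1/2}\max_{n\le KN}|S_n^{(i)}|+\frac1{\delta\theta}\sup_{\substack{m\le n\le m+\ell\\|s-t|\le\delta^2}}|\bar H_n^{(i)}(s)-\bar H_m^{(i)}(t)|.$$

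We first show that $\|\Lambda_i\|_q\le C_q$ for every $q$. For the term containing $S_n^{(i)}$, this follows from Doob's and Khintchine's inequalities. For the last term, we use the following case of Dudley's entropy bound (van der Vaart and Wellner (1996), Sections 2.2 and 2.6). If $\mathcal C$ is a class of subsets of a $k$-point set with VC dimension at most $d$, if $|a_j|\le1$, and if the $\epsilon_j$ are independent Rademacher variables, then

$$\Big\|\sup_{J\in\mathcal C}\Big|\sum_{j\in J}\epsilon_ja_j\Big|\Big\|_q\le C(d,q)k^{1/2}. \tag{2.6}$$

Call $j\le m+\ell$ active if $|NU_j-z_j't|\le\kappa\delta^2$, or if $j>m$ and $|NU_j|\le\kappa|t|$. Only active indices contribute to $H_n(s)-H_m(t)$. Their number is a sum of independent indicators with mean at most $C(\delta^2+\ell|t|/N)\le C\delta^2\theta$.

The summands depend on $(n,s)$ linearly through the indicators of $\{j\le n\}$, $\{j\le n,\,NU_j<z_j's\}$ and $\{j\le n,\,NU_j\le z_j's\}$. These classes have VC dimension bounded in terms of $p$. Symmetrize, condition on the errors, and apply (2.6) to the active indices. The supremum in $\Lambda_i$ then has $L_q$ norm at most $C_q\delta\theta^{1/2}$, as required.

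Suppose that $Q_n(\delta)$ holds for some $n$ in the window, with witness $s$, and that $|t-s|\le\delta^2$. Then $|s|\le|S_n|+\delta$ and $|(A_n-A_m)t|\le C\delta^2\theta$. By (2.2), also $|\bar H_n(s)|\le2\delta+C\theta^2$. Consequently, for the $i$ with the larger $\Lambda_i$,

$$\theta\le C\Lambda_i,\qquad\min_{m\le n\le m+\ell}|A_mt-S_n|\le C\delta^2\theta,\qquad|\bar H_m(t)|\le C\delta\theta^2\Lambda_i. \tag{2.7}$$

Let $B_i(t)$ be the event (2.7). Condition on all errors except those indexed by the frames in the other part. This fixes $\Lambda_i$, $\nu$ and the increments $S_n-S_m$. The last two inequalities confine $(S_m,H_m(t))$ to a union of $C\nu\delta^{3p}\theta^{3p}\Lambda_i^p$ unit balls.

By (2.2) and (2.3), the conditional covariance of this vector dominates $c\operatorname{diag}(N\,\mathrm{Id},W(t))$. Lemmas 2.1(i) and 2.3(i) bound the probability of each ball by $CN^{-p/2}w(t)$. Since $E[\nu\Lambda_i^p\mathbf 1_{\theta\le C\Lambda_i}]\le C\theta^{-4p}\|\nu\|_2$, we get

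$$\mathrm P\{B_i(t)\}\le C\|\nu\|_2\,\delta^{3p}N^{-p/2}w(t)\theta^{-p}.$$

On the union in the statement, $B_1(t)\cup B_2(t)$ occurs for all $t$ in some ball of radius $\delta^2$. Integrate over $t$, apply Lemma 2.3(ii) with $h=N^{1/2}$, and divide by the volume $c\delta^{2p}$ of that ball. □

For $\delta<1$ we also use the errors through which the fit passes.

**LEMMA 2.5.** *For $0<\delta\le1$ and $N\le n\le KN$,*

$$\mathrm P\{|D_n|\le\delta,\ |S_n|\le N^{3/5}\}\le C\delta^pN^{-p/4}.$$

PROOF. Fix $I$, and suppose that the event occurs with basis $I$. Given the errors outside $I$, there are a.s. at most $2^p$ possible values of $S_n$. Since $NU_I=Z_It_n$ and $|A_nt_n-S_n|\le\delta$, the vector $U_I$ lies in a set determined by those other errors. The set has volume at most $C|\det Z_I|(\delta/N)^p$, and we may restrict it to the neighborhood of zero where the density is bounded.

Replace $U_I$ by an independent copy. By (2.5), the new sample satisfies $Q_n(3p\kappa)$. This sample determines the set just described, and it is independent of the original $U_I$. Thus the contribution of $I$ is at most $C(\delta/N)^p\,\mathrm P\{Q_n(3p\kappa)\}$. Sum over the at most $(KN)^p$ choices of $I$, and use Lemma 2.4 with $\ell=0$. □

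PROOF OF THEOREM 2.1. The hypotheses are unchanged when $\delta_n$ or $\psi_n$ is multiplied by a constant. It therefore suffices to show that $n^{1/2}|R_n|\le\delta_n$, respectively $n^{1/4}|R_n|\le\psi_n$, occurs only finitely often. In each case the boundary sequence tends to zero.

Take $K=3$, let $N$ run through the powers of two, and consider $N\le n\le2N$. Kolmogorov's inequality gives $\mathrm P\{\max_{n\le3N}|S_n|>N^{3/5}\}\le CN^{-1/5}$, so these events can be discarded. Part (i) now follows from (2.1), Lemma 2.5 and the Borel-Cantelli lemma.

For (ii), take $\delta=p\kappa\vee CN^{1/4}\psi_N$ and $\ell=\lfloor\delta^4\rfloor$. Then

$$\nu\le C\Big(1+\delta^{-2}\max_{m\le n\le m+\ell}|S_n-S_m|\Big)^p,$$

so $\|\nu\|_2\le C$. The block is covered by $CN/\delta^4$ windows. By (2.5) and Lemma 2.4, its probability is at most $C(\delta N^{-1/4})^{p-4}$. This is summable over $N$ by Cauchy condensation.

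For (iv), write $z_j=M_N(1,j/N,\dots,(j/N)^{p-1})'$. The matrices $M_N$ are bounded, since $M_N'M_N$ tends to the inverse Hilbert matrix. In particular (A.2) holds, and $|z_j-z_m|\le C|j-m|/N$. Keep the same $\delta$ but take $\ell=\lfloor\delta^2N^{1/2}\rfloor$. Within a window,

$$S_n-S_m=z_m\sum_{j=m+1}^n\sigma_j+\sum_{j=m+1}^n(z_j-z_m)\sigma_j.$$

The first term stays on a line. The maximum of the second has $L_q$ norm at most $C_q\ell^{3/2}/N\le C_q\delta^2$. Hence $\|\nu\|_2\le C(1+\ell^{1/2}\delta^{-2})\le CN^{1/4}/\delta$. There are $CN^{1/2}/\delta^2$ windows, which gives the summable bound $C(\delta N^{-1/4})^{p-3}$.

For (iii), we may replace $\delta_n$ by $\delta_n\vee n^{-1/3}$. Put $\delta=C\delta_N$. Let $\tau$ be the first $n\in[N,2N]$ with $|D_n|\le\delta$ and $|S_n|\le N^{3/5}$, and condition on the sample up to $\tau$, when it exists.

Let $k\le N^{1/20}$ be a positive multiple of twice the period. Then $\sum_{\tau<j\le\tau+k}x_j\sigma_j$ is distributed as the difference of two independent copies of a vector $\zeta\in\mathbb Z^2$ with $E|\zeta|^2\le Ck$. By the Chebyshev and Cauchy-Schwarz inequalities, it vanishes with probability $\sum_y\mathrm P\{\zeta=y\}^2\ge c/k$. The probability that one of these $k$ errors satisfies $|NU_j|\le3\kappa N^{3/5}$ is $O(kN^{-2/5})=o(1/k)$.

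With probability at least $c/k$, therefore, the new observations change the criterion only by a constant near $t_\tau$, and $S_{\tau+k}=S_\tau$. By (F3), we then have $t_{\tau+k}=t_\tau$ and

$$|D_{\tau+k}-D_\tau|\le CkN^{-2/5}\le\delta.$$

Summing over $k$ and using Lemma 2.5,

$$c(\log N)\,\mathrm P\{\tau\text{ exists}\}\le\sum_{n=N}^{3N}\mathrm P\{|D_n|\le2\delta,\ |S_n|\le N^{3/5}\}\le C\delta^2N^{1/2}.$$

The probabilities on the left are thus summable over $N$. □

## 3. The close returns of the LAD remainder

For a cubic trend, $p=4$ and Theorem 2.1(iv) gives $n^{1/2}|R_n|\to\infty$. Thus (A.1) and (A.2) do not suffice for (1.3). In that example consecutive regressors are almost parallel. The following local full rank condition excludes this.

**(A.3)** There are $c_0>0$, $k_0$ and a set $G$ of integers of positive lower density such that

$$V_{n+k}^2-V_n^2\ge c_0\,\frac kn\,V_n^2\qquad\text{for }n\in G,\ k_0\le k\le n.$$

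Conditions (A.2) and (A.3) hold for every periodic design that spans $\mathbb R^p$. They also hold for almost every realization of a bounded stationary ergodic sequence with $\Sigma_x=Ex_1x_1'$ nonsingular. Indeed, by the ergodic theorem, the event $\{\sum_{j\le k}x_jx_j'\ge k\Sigma_x/2\text{ for all }k\ge k_0\}$ has positive probability for some $k_0$. A second application shows that its shifts occur with positive density.

**THEOREM 3.1.** *Assume (A.1)–(A.3). If $p\ge5$ and $\sum n^{-1}\psi_n^{p-4}=\infty$, then*

$$\liminf_{n\to\infty}n^{1/4}|R_n|/\psi_n=0\quad a.s.$$

*Moreover, $\liminf_{n\to\infty} n^{1/2}|R_n|/\delta_n=0$ a.s. in each of the following cases:*

(a) *$p=3$ or $4$, and $\sum n^{-p/4}\delta_n^p=\infty$;*

(b) *$p=2$ and $\sum_{n\ge2}n^{-1/2}(\log n)^{-1}\delta_n^2=\infty$;*

(c) *$p=1$, $x_j\equiv1$ and $\sum n^{-1/4}\delta_n=\infty$;*

(d) *$p=1$ and $\sum n^{-3/4}\delta_n=\infty$.*

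Theorems 2.1 and 3.1 together give the tests announced in Section 1. Taking constants and powers of $n$ as boundaries, we obtain the following.

**COROLLARY 3.1.** *Assume (A.1)–(A.3). Almost surely, $\liminf n^{1/2}|R_n|$ is zero if $p\le4$ and infinite if $p\ge5$. If $p\ge2$, or if $p=1$ and $x_j\equiv1$, then (1.3) holds.*

To prove the theorem, choose $K$ so that $G_N=G\cap(N,KN]$ has at least $N$ elements for all large $N$. Applying (A.3) with $k\wedge n$ in place of $k$, we get

$$\sum_{j=n+1}^{n+k}z_jz_j'\ge ck\,\mathrm{Id}\qquad(n\in G_N,\ k\ge k_0,\ n+k\le KN). \tag{3.1}$$

Let $\rho=\rho(2p,3\kappa)$ be as in Lemma 2.1, and let $L=1+\kappa(\rho+3)$.

We shall condition on a small initial part of the sample. Fix $0<\gamma\le\gamma_0$ and put $r=\lfloor\gamma N\rfloor$. Call $t\in\mathbb Z^p\cap N^{1/2}\Omega$ *admissible* if

$$|\bar H_r(t)|\le N^{1/4}\qquad\text{and}\qquad|NU_j-z_j't|>L\ \text{ for all }j\le r.$$

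By Chebyshev's inequality and a union bound, a given $t$ fails to be admissible with probability at most $C\gamma$. Let $\Gamma_N$ be the event that $|S_r|\le N^{1/2}$ and at least half of the points of $\mathbb Z^p\cap N^{1/2}\Omega$ are admissible. Then

$$\mathrm P(\Gamma_N)\ge1-C\gamma, \tag{3.2}$$

where $C$ does not depend on $\gamma$.

In the next three lemmas, $\mathrm P^*$ and $E^*$ are conditional on $U_1,\dots,U_r$, and all estimates are uniform on $\Gamma_N$. For $0<\delta\le N^{1/4}$, write $\bar\delta=\delta\vee1$ and

$$\mathcal E_{n,t}=\{|t_n-t|\le\rho+1,\ |D_n|\le\delta\}.$$

**LEMMA 3.1.** *For $N\le n\le KN$ and admissible $t$, $\ \mathrm P^*(\mathcal E_{n,t})\ge c\delta^pN^{-3p/4}$.*

PROOF. Let $J_0$ be the union of the frames in $\mathcal I$. Since $\sum_{J_0}z_jz_j'\ge cN\,\mathrm{Id}$, the Cauchy-Binet formula shows that at least $cN^p$ of its $p$-subsets satisfy $|\det Z_I|\ge c$. Take disjoint unions of $q$ such subsets, where $q$ is a sufficiently large constant. We obtain at least $cN^{pq}$ sets $J\subset J_0$ of size $pq$ with

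$$\sum_{j\in J}|z_j'v|\ge(2\rho+1)|v|,\qquad v\in\mathbb R^p. \tag{3.3}$$

Put $e_j=NU_j-z_j't$. For each such $J$, the event $\{j\le n:|e_j|\le L\}=J$ has $\mathrm P^*$-probability at least $cN^{-pq}$. These events are disjoint, so it suffices to prove the bound conditionally on each of them.

Under this conditioning, the errors with $r<j\le n$ remain independent. For $j\in J$, the variable $e_j$ has density at least $c$ on $[-L,L]$, and $\sigma_j=1$ by (2.4).

Let $S^\circ$ and $H^\circ$ be the sums $S_n$ and $H_n(t)$ with the indices in $J$ omitted. Each remaining error with $j>r$ has been conditioned to avoid an event of probability $O(1/N)$. This conditioning and the omission of $J$ change the mean and the covariance of $(S_n,H_n(t))$ by $O(1)$. By (2.2)–(2.4) and admissibility, $(S^\circ,H^\circ)$ therefore has mean

$$\big(O(N^{1/2}),\ A_nt+O(N^{1/4})\big)$$

and covariance between two constant multiples of $\operatorname{diag}(N\,\mathrm{Id},N^{1/2}\mathrm{Id})$.

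Fix $|y|\le N^{1/4}$. By Lemma 2.1(ii), with probability at least $cN^{-3p/4}$, both $S^\circ$ and $H^\circ$ lie within $\rho$ of $A_nt-y-\sum_{j\in J}z_j$. In that case, with $T=S^\circ-H^\circ$,

$$|T|\le2\rho,\qquad|S_n+y-A_nt|\le\rho. \tag{3.4}$$

Fix the errors outside $J$ so that (3.4) holds. For $|v|\le\rho+3$, the criterion at $t+v$ equals a constant plus

$$\phi_e(v)=\sum_{j\in J}|e_j-z_j'v|-T'v,\qquad e=(e_j)_{j\in J}.$$

Let $v(e)$ be the first minimizer of $\phi_e$. By (3.3), $\phi_e(v)\ge|v|-\sum_J|e_j|$. Comparison with $v=0$ and translation equivariance give

$$|v(e)|\le2\sum_{j\in J}|e_j|,\qquad v(e+Z_Js)=v(e)+s.$$

Let $B$ be a Borel subset of $\{|v|\le\rho+1\}$. Whenever $\sum_J|e_j|\le1$, the set $\{s:|s|\le\rho+3,\ v(e+Z_Js)\in B\}$ has the same volume as $B$. All the vectors $e+Z_Js$ involved belong to $[-L,L]^J$. Integrating over $e$ and interchanging the integrals, we find that

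$$\operatorname{vol}\{e\in[-L,L]^J:v(e)\in B\}\ge c\operatorname{vol}(B).$$

By (F3), the conditional probability that $t_n\in t+B$ is thus at least $c\operatorname{vol}(B)$.

Take $\varepsilon=\delta\wedge1$ and $B=\{v:|A_n(t+v)-S_n-y|\le\varepsilon\}$. By (2.1) and (3.4), this set is contained in $\{|v|\le\rho+1\}$ and has volume at least $c\varepsilon^p$. We have proved that

$$\mathrm P^*\{|t_n-t|\le\rho+1,\ |D_n-y|\le\varepsilon\}\ge c\varepsilon^pN^{-3p/4}.$$

A ball of radius $\delta$ contains at least $c(\delta/\varepsilon)^p$ disjoint balls of radius $\varepsilon$. Summing over their centers $y$ finishes the proof. □

**LEMMA 3.2.** *There is a constant $k_1$ such that, if $n\in G_N$, $k\ge k_1\bar\delta^4$, $m=n+k\le KN$ and $t$ is admissible, then*

$$\sum_{s\ \mathrm{admissible}}\mathrm P^*(\mathcal E_{n,t}\cap\mathcal E_{m,s})\le C\delta^pN^{-3p/4}\big(\delta^pk^{-p/4}+k^{-p/2}\big).$$

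PROOF. Let $M$ be one plus the number of $j\le m$ with $|NU_j-z_j't|\le L$ or $|NU_j-z_j's|\le L$. By admissibility, no $j\le r$ is counted, so all moments of $M$ are bounded under $\mathrm P^*$. Let $B_s$ be the event

$$|S_n-A_nt|+|S_m-A_ms|\le C\bar\delta,\qquad|H_n(t)-S_n|+|H_m(s)-S_m|\le CM. \tag{3.5}$$

By (F2), $\mathcal E_{n,t}\cap\mathcal E_{m,s}$ implies $B_s$. We choose $C$ so large that it also implies $B_s$ for any sample obtained by changing at most $2p$ errors. We claim that

$$\mathrm P^*(B_s)\le C\bar\delta^{2p}N^{-3p/4}k^{-p/2}\,w(s-t)\,(1+k^{-1/2}|s-t|)^{-p}. \tag{3.6}$$

For large $k_1$, Lemma 2.2(i) and (3.1) supply at least $2\vee ck$ disjoint frames in $(n,m]$. Divide the indices into two parts, each containing at least a third of these frames and a third of those in $\mathcal I$. Let $M^{(i)}$ be defined like $M$, counting only part $i$, and put

$$\Lambda_i=M^{(i)}+k^{-1/2}|S_m^{(i)}-S_n^{(i)}|.$$

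All moments of $\Lambda_i$ are bounded. We have $\bar\delta\le k^{1/2}$ and $|(A_m-A_n)t|\le CkN^{-1/2}\le Ck^{1/2}$. Hence, on $B_s$ and for the $i$ with the larger $\Lambda_i$,

$$1+k^{-1/2}|s-t|\le C\Lambda_i,\qquad M\le2\Lambda_i. \tag{3.7}$$

Fix $i$, and condition on all errors except those indexed by the frames in the other part. Then (3.5) and (3.7) confine

$$\Xi=\big(S_n,\ H_n(t),\ H_m(s)-H_n(t),\ S_m-S_n\big)$$

to a union of $C\bar\delta^{2p}\Lambda_i^{2p}$ unit balls.

We next bound the conditional covariance of $\Xi$ from below. For $j$ in a frame of $\mathcal I$, both $z_j't$ and $z_j's$ lie in $[N^{1/2},3N^{1/2}]$. For real $u,v$, the variable

$$\eta=u\Delta_j(t)+v(\Delta_j(s)-\Delta_j(t))$$

equals $2u$ when $0<NU_j<z_j't\wedge z_j's$. When $NU_j$ lies strictly between $z_j't$ and $z_j's$, it equals $2v$ or $2(u-v)$, depending on their order. Since $|z_j'(s-t)|\le2N^{1/2}$, in either case

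$$E\eta^2\ge c\big(N^{-1/2}u^2+N^{-1}|z_j'(s-t)|v^2\big).$$

Apply (2.3) to these indices and to the frames in $(n,m]$, retaining only the sign term for the latter. The covariance of $\Xi$ then dominates

$$c\operatorname{diag}\big(N\,\mathrm{Id},\ N^{1/2}\mathrm{Id},\ W(s-t),\ k\,\mathrm{Id}\big).$$

By Lemmas 2.1(i) and 2.3(i), each unit ball has conditional probability at most $CN^{-3p/4}k^{-p/2}w(s-t)$. Taking expectations, with the first inequality of (3.7) and $E^*\Lambda_i^{3p}\le C$, proves (3.6).

If $\delta\ge1$, sum (3.6) over $s$ by Lemma 2.3(ii), with $h=k^{1/2}$. This gives the assertion.

Now let $\delta<1$. Fix possible bases $I$ and $I'$ at times $n$ and $m$, and let $l=|I\cap I'|$. On $\mathcal E_{n,t}\cap\mathcal E_{m,s}$, their indices exceed $r$, and

$$|z_i'(s-t)|\le2L\qquad\text{for }i\in I\cap I'. \tag{3.8}$$

Given the errors outside $I\cup I'$, there are a.s. at most $4^p$ possible values of $(S_n,S_m)$. For each value, $U_I$ must lie in a set of volume at most $C|\det Z_I|(\delta/N)^p$, and each $U_i$ with $i\in I'\setminus I$ must lie in an interval of length $C\delta/N$.

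Resample $U_{I\cup I'}$ as in Lemma 2.5. The new sample satisfies $B_s$, so the contribution of $(I,I',s)$ is at most

$$C|\det Z_I|(\delta/N)^{2p-l}\,\mathrm P^*(B_s).$$

Sum over the $s$ satisfying (3.8), using (3.6) and Lemma 2.3(ii). There are at most $CN^{2p-l}$ pairs $(I,I')$ with overlap $l$, so their total contribution is at most

$$C\delta^pN^{-3p/4}k^{-p/2}(\delta k^{1/4})^{p-l}. \tag{3.9}$$

This expression is largest at $l=0$ or $l=p$, and the lemma follows. □

**LEMMA 3.3.** *Put*

$$\mu=\delta^pN^{1-p/4},\qquad\Theta=\bar\delta^4+\sum_{\bar\delta^4\le k\le KN}\big(\delta^pk^{-p/4}+k^{-p/2}\big).$$

*Then $\mathrm P^*\{\min_{N<n\le KN}|D_n|\le\delta\}\ge c\mu/\Theta$. If $p=1$, $x_j\equiv1$ and $N^{-1}\le\delta\le N^{-3/4}$, this probability is at least $c\mu$.*

PROOF. Let $X$ count the events $\mathcal E_{n,t}$ that occur, with $n\in G_N$ and $t$ admissible. The number of admissible points has order $N^{p/2}$, so $E^*X\ge c\mu$ by Lemma 3.1.

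For each $n$, at most $C$ of these events can occur. Pairs of times less than $k_1\bar\delta^4$ apart therefore contribute at most $C\bar\delta^4E^*X$ to $E^*X^2$. By Lemma 3.2, the other pairs contribute at most $C\mu\Theta$. Thus $E^*X^2\le C\Theta E^*X$, and

$$\mathrm P^*\{X>0\}\ge(E^*X)^2/E^*X^2\ge c\mu/\Theta.$$

For the median, $z_j=1$, $A_n=n/N$ and $\mu=\delta N^{3/4}\le1$. The terms $l=0$ in (3.9) sum to at most $C\mu^2$. We show that most terms with $l=1$ vanish for arithmetic reasons.

If $\{i\}$ is a basis at both $n$ and $m=n+k$, then $|nU_i-S_n|\le\delta$ and $|mU_i-S_m|\le\delta$. The integers $a=S_n$ and $h=mS_n-nS_m$ consequently satisfy

$$|t-Na/n|\le\rho+2,\qquad\tfrac12N^{1/2}\le a\le4KN^{1/2},\qquad|h|\le2KN\delta,\qquad n\mid ka-h.$$

Here $0<ka-h\le CN^{3/2}$. The number of divisors of an integer $u$ is $O(u^\varepsilon)$ for every $\varepsilon>0$, so $ka-h$ has at most $CN^{1/4}$ divisors. For each $k$, therefore, at most $CN^{1/2}(N\delta)N^{1/4}$ pairs $(n,t)$ give a nonzero term. By (3.9), all these terms sum to at most

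$$C\delta N^{7/4}\sum_{k\le KN}\delta N^{-3/4}k^{-1/2}\le C\delta^2N^{3/2}=C\mu^2.$$

Hence $E^*X^2\le CE^*X$, which proves the second assertion. □

PROOF OF THEOREM 3.1. As before, constant factors in the boundaries are immaterial. It suffices to show that $n^{1/4}|R_n|\le\psi_n$, respectively $n^{1/2}|R_n|\le\delta_n$, occurs infinitely often.

Let $N=K^i$. Take $\delta=cN^{1/4}\psi_{KN}$ if $p\ge5$, and $\delta=c\delta_{KN}$ if $p\le4$. Choose $c$ so small that $\delta\le N^{1/4}$, respectively $\delta\le1$, and that the event

$$\mathcal H_i=\Big\{\min_{N<n\le KN}|D_n|\le\delta\Big\}$$

implies the desired inequality at some time in the block. We first find numbers $\pi_i\ge0$ such that

$$\mathrm P^*(\mathcal H_i)\ge c\pi_i\ \text{ on }\Gamma_N,\qquad\sum_i\pi_i=\infty. \tag{3.10}$$

If $p\ge5$ and $\delta\ge1$, then $\Theta\le C\delta^4$, and we take $\pi_i=(\delta N^{-1/4})^{p-4}$. For blocks with $\delta<1$ we take $\pi_i=0$. This removes only a convergent part of a series that diverges by condensation.

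If $p\le4$, Lemma 3.3 gives the following choices.

| $p$ | Upper bound for $\Theta$ | $\pi_i$ |
|---|---|---|
| 4 | $C(1+\mu\log N)$ | $\min(\mu,1/i)$ |
| 3 | $C(1+\mu)$ | $\min(\mu,1)$ |
| 2 | $C(\log N+\mu)$ | $\min(\mu/i,1)$ |
| 1 | $C(N^{1/2}+\mu)$ | $\min(\mu N^{-1/2},1)$ |

In the last three rows, divergence follows by condensation from (a), (b) and (d). In the first row, $\mu=\delta^4$ is nonincreasing in $i$ and has a divergent sum. If $\sum\pi_i$ converged, monotonicity would give $i\pi_i\to0$. Then $\pi_i=\mu$ for large $i$, a contradiction.

In case (c), replace $\delta$ by $\delta\wedge N^{-3/4}$. Take $\pi_i=\mu$ if $\delta\ge1/N$, and $\pi_i=0$ otherwise. The omitted values of $\mu$ are less than $N^{-1/4}$, so (3.10) follows from the second part of Lemma 3.3.

Finally, choose an integer $a$ with $\gamma K^{a-1}\ge1$. Restrict $i$ to a residue class modulo $a$ on which $\sum\pi_i=\infty$. Let $\mathcal G_i=\sigma(U_j:j\le\gamma K^i)$, so that $\mathcal H_i\in\mathcal G_{i+a}$. By Lévy's conditional Borel-Cantelli lemma, infinitely many $\mathcal H_i$ occur a.s. on the event $\{\sum\mathrm P(\mathcal H_i\mid\mathcal G_i)=\infty\}$. By (3.10), this event contains $\{\sum\pi_i\mathbf 1_{\Gamma_{K^i}}=\infty\}$. From (3.2), Fatou's lemma and Markov's inequality,

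$$\mathrm P\Big\{\sum_i\pi_i\mathbf 1_{\Gamma_{K^i}}<\infty\Big\}\le\liminf_{u\to\infty}\mathrm P\Big\{\sum_{i\le u}\pi_i\mathbf 1_{\Gamma_{K^i}^c}\ge\frac12\sum_{i\le u}\pi_i\Big\}\le2C\gamma.$$

The events $\mathcal H_i$ do not depend on $\gamma$. Letting $\gamma\to0$ completes the proof. □
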